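\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{pf}{\noindent\underline{Proof:}\ }{\qed\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tp}{^\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

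\title{The Complexity of Determining Positive Definiteness through Shifted Linear Solves, for Every Dimension and Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many shifted linear solves and matrix-vector products are needed to decide whether a symmetric $N\times N$ matrix of condition number at most $\kappa$ is positive definite. With $L=\ln\kappa$ and error probability $\delta$, the answer is
\[
\Theta\Big(\min\Big\{N,\ L\cdot\ln\frac{2+N/L}{\delta}\Big\}\Big),
\]
uniformly in all three parameters. For fixed $\delta$ we also find the leading constant as $L$ and $N/L$ grow: the number is asymptotic to $\frac{1-2\delta}{1-\delta}\cdot\frac{1}{2\pi^2}\cdot L\ln(N/L)$.

The upper bound is attained with one random vector and two parallel rounds of solves. The lower bound holds for every randomized method that chooses its shifts and vectors adaptively. It rests on an exact identity, which expresses the probability of each outcome as a rational function of one eigenvalue. In particular, no method with $o(N)$ solves can be independent of the condition number.
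\end{abstract}

\subsubsection*{Brief Summary}
The result is Theorem~\ref{thm:main}. The optimal method is Algorithm~\ref{algo:main}. The identity behind the lower bound is Theorem~\ref{thm:rational}.

\section{Introduction}
This paper settles the cost of deciding whether a real symmetric matrix $\bA$ is positive definite, when $\bA$ is accessed through products $\bA\bv$ and shifted solves $(\bA-z\bI)^{-1}\bv$.

Neuenhofen \cite{Neu} studied this problem for large matrices whose shifted systems can be solved quickly in parallel. Its cost is also a lower bound for the following tasks:
\begin{enumerate}
\item Deciding whether the Hessian in a Newton-type method needs an inertia correction.
\item Finding a direction of negative curvature.
\item Computing the smallest eigenvalue, for instance by a safeguarded Rayleigh quotient iteration or a rational Krylov method.
\end{enumerate}

Two kinds of method are available. The method of \cite{Neu} combines bisection with shift-and-invert power iteration, using the analysis of random starting vectors in \cite{KW}. Its iteration counts add up to $\cO(\log\kappa\cdot(\log N+\log\log\kappa))$ solves. The other kind applies a rational filter to a random vector. Zolotarev's functions are the usual filters \cite{GPTV}, and filters with real poles are studied in \cite{AT}. Both kinds pay a factor $\log\kappa$. Since Rayleigh quotient iteration converges cubically, one may hope that adaptive shifts reduce this factor to $\log\log\kappa$, or remove it.

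Lower bounds against adaptive randomized methods are known when only products are allowed. They cover eigenvalue problems \cite{SER,BHSW}, tests of semidefiniteness \cite{NSW}, and linear systems \cite{DEM,Sha}. We know of no such bound in the literature that admits shifted solves.

\bigskip

Two obstacles keep the existing arguments from answering our question. One family of arguments uses that a Wigner or Wishart matrix retains its form after some products have been observed \cite{SER,BHSW}. These matrices typically have condition number polynomial in $N$, whereas we need spectra that spread over arbitrarily many orders of magnitude. A second family prescribes the spectrum and rotates it at random \cite{CDLLN,DEM,Sha}. There the dimension must be polynomially larger than the number of queries, whereas our answer can be as large as $N$.

Our key observation is the following. Take a list of $N+2$ numbers, delete two copies of a number $y$, and rotate the resulting diagonal matrix at random. Then the probability of any outcome of $q$ solves is \emph{exactly a rational function of $y$}, with at most a double pole per shift. This holds in every dimension. It plays the role that the polynomial method \cite{BBCMW} plays for quantum queries, and it turns the lower bound into a question of rational approximation.

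We find that the method of \cite{Neu} is optimal up to a constant factor whenever $\ln\kappa\leq N^{0.99}$, say. Near $\ln\kappa=N$ it can be improved by an unbounded factor, and from there on the cost is of order $N$.

\bigskip

Section~\ref{sec:prelim} states the result and collects facts on rational functions. Section~\ref{sec:method} gives the method, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem statement}
The input is a matrix $\bA=\bA\tp\in\R^{N\times N}$ with spectrum
\[
\sigma(\bA)\subset[-1,-1/\kappa]\cup[1/\kappa,1],\qquad \kappa\geq2 .
\]
A \emph{query} consists of a shift $z\in\R\cup\{\infty\}$ and a vector $\bv\in\R^N$. Its \emph{response} is $f_z(\bA)\bv$, where
\[
f_z(\lambda):=\frac1{\lambda-z},\qquad f_\infty(\lambda):=\lambda .
\]
If $z\in\sigma(\bA)$, the response is the symbol ``singular''. Arithmetic is exact.

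A \emph{method} chooses each query as a Borel function of a random seed and of the earlier responses. In the same way it finally answers ``yes'' (positive definite) or ``no''. Only queries are counted. Let $Q(N,\kappa,\delta)$ be the least $q$ such that some method makes at most $q$ queries and errs with probability at most $\delta$ on every input. Let $Q_1(N,\kappa,\delta)$ be the same number for \emph{one-round} methods, whose queries depend only on the seed.

\begin{thm}[Complexity of positive definiteness]\label{thm:main}
Put $L:=\ln\kappa$.
\begin{enumerate}
\item[(a)] For all $N\geq1$, $\kappa\geq2$ and $0<\delta\leq1/3$, with absolute constants,
\[
Q(N,\kappa,\delta)=\Theta\Big(\min\Big\{N,\ L\ln\frac{2+N/L}{\delta}\Big\}\Big).
\]
\item[(b)] Fix $0<\delta<1/2$. If $L\to\infty$ and $N/L\to\infty$, at any rates, then
\[
Q(N,\kappa,\delta)=(1+o(1))\cdot\frac{1-2\delta}{1-\delta}\cdot\frac{L\ln(N/L)}{2\pi^2}.
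\]
\item[(c)] The upper bounds in (a) and (b) need only two rounds of queries. One round does not always suffice: in the range of (a),
\[
Q_1(N,\kappa,\delta)=\Theta\big(\min\{N,\ L\ln(N/\delta)\}\big).
\]
\end{enumerate}
\end{thm}

If bounds on the spectrum are not given, power iterations with $\bA^2$ and $\bA^{-2}$ supply them up to constant factors, as in \cite{Neu}. This takes $\cO(\ln(N/\delta))$ further sequential queries.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm. Rational functions have real coefficients, and their poles are counted on the Riemann sphere with multiplicity. For a list of shifts we define the vector space
\[
\cR(z_1,\dots,z_q):=\Big\{\,p(x)\Big/\prod_{j:\,z_j\neq\infty}(x-z_j)^2\ :\ \deg p\leq2q\,\Big\}.
\]
It consists of the rational functions whose poles are among $z_1,z_1,\dots,z_q,z_q$. This description is preserved by real M\"obius changes of variable.

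We also need the function
\[
g(a):=\ln\coth\frac{|a|}4=\sum_{k=1,3,5,\dots}\frac2k\,e^{-k|a|/2}.
\]
It decreases in $|a|$. Integration term by term gives
\begin{equation}\label{eqn:g}
\int_\R g=\pi^2,\qquad \int_R^\infty g\leq5e^{-R/2}\quad(R\geq0).
\end{equation}

\subsection{Rational functions bounded on the half-line}
A negative eigenvalue is exposed by a function that is small on $[0,\infty)$ and large at that eigenvalue. Zolotarev found the best such functions. The following form is \cite[Section~3 and Corollary~4.2]{BT}, after a M\"obius map that sends one of the two intervals to $[0,\infty]$.

\begin{lem}[Zolotarev]\label{lem:zolo}
For $0<s'<s$ and $k\geq1$ there is a rational function $r$ of degree $k$, with $k$ simple poles in $(-s,-s')$, such that
\[
|r|\leq1\ \text{ on }[0,\infty],\qquad
|r|\geq\frac14\exp\Big(\frac{\pi^2k}{\ln(16s/s')}\Big)\ \text{ on }[-s,-s'].
\]
\end{lem}

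In the opposite direction there are two classical inequalities.

\begin{lem}[Growth and derivative]\label{lem:growth}
Let the poles of a rational function $F$ be among $-e^{\sigma_1},\dots,-e^{\sigma_p}$, and put $S:=\sup_{x\geq0}|F(x)|$. Then for real $\tau,\xi$,
\begin{align}
|F(-e^\tau)|&\leq S\exp\Big(\sum_j g(\sigma_j-\tau)\Big),\label{eqn:walsh}\\
\Big|\frac{d}{d\xi}F(e^\xi)\Big|&\leq S\sum_j e^{-|\xi-\sigma_j|/2}.\label{eqn:bern}
\end{align}
\end{lem}
\begin{pf}
Put $c_j:=e^{\sigma_j/2}$. The function $f(w):=F(w^2)$ is bounded by $S$ on $\R$, and its poles are among the points $\pm\ii c_j$. By the maximum principle, $f(w)\prod_j(w-\ii c_j)/(w+\ii c_j)$ is bounded by $S$ in the upper half-plane. At $w=\ii e^{\tau/2}$ this is \eqref{eqn:walsh}.

Bernstein's inequality for rational functions \cite{BE} states, for such $f$ and real $w$, that $|f'(w)|\leq S\sum_j2c_j/(w^2+c_j^2)$. Substituting $w=e^{\xi/2}$ and using $wc/(w^2+c^2)\leq\min\{w/c,c/w\}$ gives \eqref{eqn:bern}.
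\end{pf}

\section{The Proposed Method}\label{sec:method}

\paragraph{Overview}
All solves have negative shifts and the same right-hand side $\bb$, drawn uniformly from the sphere $\|\bb\|^2=N$. There are three ingredients.
\begin{enumerate}
\item After each round we test whether $\bA$ is positive definite on the span of the responses.
\item The first round cuts $[1/\kappa,1]$ into $J$ cells and measures the weight of $\bb$ in each.
\item The second round uses a Zolotarev function for each cell. Its degree depends on the weight of that cell, and not on $N$.
\end{enumerate}

\subsection{The Test}
Let $X$ be the span of the responses so far. A response $\bx$ to the shift $z$ satisfies $\bA\bx=\bb+z\bx$, so we know $\bA$ on $X$. We say that the test \emph{fails} if a response was ``singular'', or if some nonzero $\bx\in X$ has $\bx\tp\bA\bx\leq0$. Either event proves that $\bA$ is not positive definite. Otherwise, the responses could have come from a positive definite matrix.

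\begin{lem}\label{lem:twin}
Suppose the test passes after the shifts $z_1,\dots,z_p<0$. Then there is a positive definite $\tilde\bA$ with $F(\tilde\bA)\bb=F(\bA)\bb$ for every linear combination $F$ of $f_{z_1},\dots,f_{z_p}$.
\end{lem}
\begin{pf}
Add to $\bA$ a large multiple of the orthogonal projector onto $X^\perp$. The result $\tilde\bA$ is positive definite, by the Schur complement criterion. It agrees with $\bA$ on $X$, so each response also solves the corresponding system with $\tilde\bA$.
\end{pf}

\subsection{Weights of the Cells}
Put $s_j:=\kappa^{-j/J}$ for $j=0,\dots,J$. For $j=1,\dots,J$ define
\[
\psi_j(\lambda):=\frac{s_{j-1}}{\lambda+s_{j-1}}-\frac{s_j}{\lambda+s_j},\qquad a_j:=\|\psi_j(\bA)\bb\|^2 .
\]
For $\lambda\geq0$ the values $\psi_j(\lambda)$ are nonnegative, and their sum telescopes to at most $1$. So their squares also sum to at most $1$. By Lemma~\ref{lem:twin}, whenever the test passes,
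\begin{equation}\label{eqn:mass}
a_1+\dots+a_J\leq N .
\end{equation}
On the negative axis we have
\begin{equation}\label{eqn:psi}
\psi_j(-t)=\frac{s_{j-1}}{s_{j-1}-t}+\frac{s_j}{t-s_j}\geq1\qquad\text{for }s_j<t<s_{j-1}.
\end{equation}

\subsection{Entire Method}
Algorithm~\ref{algo:main} puts the pieces together. The solves within one round are independent of each other.

\begin{algorithm}[ht]
\caption{Two-round method}\label{algo:main}
\begin{algorithmic}[1]
\Procedure{Decide}{$\bA,\kappa,\delta,J$}
\State Draw $\bb$ uniformly from the sphere $\|\bb\|^2=N$.
\State \textit{Round 1:} solve $(\bA+s_j\bI)\bx_j=\bb$ for $j=0,\dots,J$.
\State If the test fails, \Return ``no''.
\For{$j=1,\dots,J$}
\State $a_j:=\|s_{j-1}\bx_{j-1}-s_j\bx_j\|^2$
\State $k_j:=\big\lceil\pi^{-2}(L/J+\ln16)\cdot\ln\big(4\sqrt{1+a_j}/\delta\big)\big\rceil$
\State Take $r_j$ from Lemma~\ref{lem:zolo} with $(s,s',k)=(s_{j-1},s_j,k_j)$.
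\EndFor
\State \textit{Round 2:} solve $(\bA-z\bI)\bx=\bb$ for every pole $z$ of $r_1,\dots,r_J$.
\State If the test fails, \Return ``no''. Otherwise \Return ``yes''.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\paragraph{Probability of error}
The answer ``no'' is always correct. Suppose that $\bA\bu=-t\bu$, where $\|\bu\|=1$ and $s_j\leq t\leq s_{j-1}$. The event $|\bu\tp\bb|<\delta$ has probability at most $\delta$. Indeed, for $N\geq3$ the density of $\bu\tp\bb$ is at most $1/\sqrt{2\pi}$. For $N=2$ the probability is $\frac2\pi\arcsin(\delta/\sqrt2)$, and for $N=1$ it is zero.

Assume that $|\bu\tp\bb|\geq\delta$ and that the answer is ``yes''. Then $-t$ is not one of the shifts. The functions $\psi_j$ and $r_j\psi_j$ vanish at infinity and have only simple poles, all at shifts that were used. So Lemma~\ref{lem:twin} applies to both, and
\[
\|(r_j\psi_j)(\bA)\bb\|=\|r_j(\tilde\bA)\psi_j(\tilde\bA)\bb\|\leq\|\psi_j(\tilde\bA)\bb\|=\sqrt{a_j}.
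\]
By \eqref{eqn:psi} and the choice of $k_j$, the left side is at least $|r_j(-t)|\cdot\delta\geq\sqrt{1+a_j}$. This is a contradiction. Hence the error probability is at most $\delta$.

\paragraph{Number of solves}
By \eqref{eqn:mass} and concavity of the logarithm, the number of solves never exceeds
\begin{equation}\label{eqn:cost}
2J+1+\frac{L+J\ln16}{\pi^2}\cdot\ln\frac{4\sqrt{1+N/J}}{\delta}.
\end{equation}
With $J=\lceil L\rceil$ this is $\cO(L\ln((2+N/L)/\delta))$. Alternatively, $N$ products reveal $\bA$ in one round. This proves the upper bound in (a). With $J=1$ and with $a_1$ replaced by its bound $N$, the two rounds merge into one. This proves the upper bound in (c).

For (b) we use up the permitted error on both sides. Put
\[
\delta':=\frac1{\ln(N/L)},\qquad p:=\frac{1-2\delta}{1-\delta}+\delta',\qquad
J:=\Big\lceil\frac{L}{\min\{\sqrt L,\ \ln(N/L)\}}\Big\rceil .
\]
Eventually $p\leq1$. Run the algorithm with $\delta'$ in place of $\delta$, but perform round 2 only for $J':=\lceil pJ\rceil$ cells, chosen uniformly at random. Then change an answer ``yes'' into ``no'' with probability $\delta$. The error is $\delta$ on positive definite inputs, and at most $(1-\delta)(1-p+\delta')=\delta$ on all others. The number of solves is at most
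\[
2J+1+\frac{J'}{J}\cdot\frac{L+J\ln16}{\pi^2}\cdot\ln\frac{4\sqrt{1+N/J'}}{\delta'} .
\]
We have $J\to\infty$, $J=o(L)$ and $L/J\leq\ln(N/L)$. So this number is $(1+o(1))\,pL\ln(N/L)/(2\pi^2)$, which is the upper bound in (b).

\section{The Lower Bound}\label{sec:lower}

\paragraph{Overview}
The proof has four steps.
\begin{enumerate}
\item For fixed queries, probabilities are rational functions of a deleted eigenvalue.
\item Every method is a limit of methods with finitely many possible queries. For these, each branch of the computation is a list of fixed queries.
\item For every short list of shifts, most points of the negative interval are \emph{hidden}: the value of a rational function there is controlled by its values on a fixed grid of positive nodes.
\item We use the nodes as eigenvalues, with random multiplicities. Then probabilities are almost constant on the grid, so a hidden negative eigenvalue goes unnoticed.
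\end{enumerate}
Each step has its own subsection. The last subsection chooses the parameters.

\subsection{Probabilities Are Rational Functions}
Let $D$ be a list of $N+2$ real numbers, and let $Y$ be the set of numbers that occur in it at least twice. For $y\in Y$, delete two copies of $y$, call the remaining numbers $\lambda_1,\dots,\lambda_N$, and put
\[
\bA_y:=\bU\operatorname{diag}(\lambda_1,\dots,\lambda_N)\bU\tp ,
\]
where $\bU$ is a Haar-distributed orthogonal matrix.

A small example shows what to expect. Let $D$ consist of four distinct numbers, each taken twice, and let $\|\bv\|=1$. The four points $(y,y^2)$ span a convex quadrilateral. The pair $(\bv\tp\bA_y\bv,\|\bA_y\bv\|^2)$ is uniformly distributed on the triangle that omits the vertex $(y,y^2)$. The quadrilateral has two triangulations, so the four distributions satisfy a linear relation. It is the relation satisfied by four values of a quadratic polynomial.

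\begin{thm}[Rational dependence]\label{thm:rational}
Fix queries $(z_1,\bv_1),\dots,(z_q,\bv_q)$ whose shifts do not occur in $D$, and a Borel set $E\subset(\R^N)^q$. Then there is $F\in\cR(z_1,\dots,z_q)$ such that
\[
\Pr\Big[\big(f_{z_1}(\bA_y)\bv_1,\dots,f_{z_q}(\bA_y)\bv_q\big)\in E\Big]=F(y)\qquad\text{for all }y\in Y.
\]
\end{thm}
\begin{pf}
Write $\cR$ for the space of functions, and $\mu_y$ for the joint distribution of the responses on $\bA_y$. Let real numbers $c_y$ satisfy $\sum_yc_yF(y)=0$ for all $F\in\cR$. By duality in $\R^Y$, it suffices to prove $\sum_yc_y\mu_y=0$. We show that the Fourier transform of this signed measure vanishes at an arbitrary point $(\bb_1,\dots,\bb_q)$. Define
\[
\bS(x):=\sum_{j=1}^qf_{z_j}(x)\,\bC_j,\qquad \bC_j:=\tfrac12(\bb_j\bv_j\tp+\bv_j\bb_j\tp).
\]
If $\bu_1,\dots,\bu_N$ are the columns of $\bU$, then
\begin{equation}\label{eqn:phase}
\sum_{j=1}^q\bb_j\tp f_{z_j}(\bA_y)\bv_j=\sum_{i=1}^N\bu_i\tp\bS(\lambda_i)\bu_i .
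\end{equation}

We first replace $\bU$ by a matrix $\bG$ with independent standard normal columns $\bg_1,\dots,\bg_N\in\R^N$. Put
\[
\bW:=\bG\bG\tp=\sum_i\bg_i\bg_i\tp,\qquad H_y:=\sum_i\bg_i\tp\bS(\lambda_i)\bg_i .
\]
Fix a real symmetric matrix $\bK$, and let $\chi(x):=\E\exp(\ii\,\bg_1\tp(\bK+\bS(x))\bg_1)$. This Gaussian integral is nonzero and satisfies $\chi(x)^{-2}=\det(\bI-2\ii\bK-2\ii\bS(x))$. Since exactly two copies of $y$ were deleted, independence gives
\[
\E\big[e^{\ii\tr(\bK\bW)}e^{\ii H_y}\big]=\prod_{i=1}^N\chi(\lambda_i)
=\det\big(\bI-2\ii\bK-2\ii\bS(y)\big)\cdot\prod_{\lambda\in D}\chi(\lambda).
\]
The last product does not depend on $y$. Each $\bC_j$ has rank at most two. So the determinant is a polynomial in $f_{z_1}(y),\dots,f_{z_q}(y)$ of degree at most two in each of them. Its real and imaginary parts therefore belong to $\cR$. We conclude that
\begin{equation}\label{eqn:gauss}
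\E\Big[e^{\ii\tr(\bK\bW)}\sum_yc_ye^{\ii H_y}\Big]=0\qquad\text{for every symmetric }\bK .
\end{equation}

Now we return to $\bU$. In the polar decomposition $\bG=\bW^{1/2}\bU$, the factor $\bU$ is Haar-distributed and independent of $\bW$. The conditional expectation of $\sum_yc_ye^{\ii H_y}$ given $\bW$ is thus
\[
\Phi(\bW):=\sum_yc_y\,\E_{\bU}\exp\Big(\ii\sum_i\bu_i\tp\bW^{1/2}\bS(\lambda_i)\bW^{1/2}\bu_i\Big).
\]
By \eqref{eqn:gauss} and uniqueness of Fourier transforms, $\Phi(\bW)=0$ almost surely. The function $\Phi$ is continuous, and the Wishart matrix $\bW$ has a positive density on the positive definite cone. Hence $\Phi(\bI)=0$. By \eqref{eqn:phase}, $\Phi(\bI)$ is the Fourier transform in question.
\end{pf}

The proof passes through Gaussian vectors without any approximation. This is why no relation between $q$ and $N$ is needed. Related exact formulas, for corners of complex Hermitian matrices with a given spectrum, appear in \cite{Ols}.

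\subsection{Reduction to Finitely Many Queries}
By adding unused products we may assume that a method makes exactly $q$ queries. Call a deterministic method \emph{finite} if all its queries come from a finite set. For any list of $q$ queries, the event
\begin{center}
``the method asks this list and answers yes''
\end{center}
is a Borel condition on the responses to that fixed list. So Theorem~\ref{thm:rational} applies to this event, although the method is adaptive. A finite method has finitely many such events, and we can sum over them.

To reach general methods we need an approximation. Let $\mathcal A$ be a finite union of orthogonal similarity classes of symmetric matrices, and let $\Sigma$ be the finite set of their eigenvalues. We give shifts their usual topology, except that the points of $\Sigma\cup\{\infty\}$ are made isolated. The symbol ``singular'' is also isolated. Then the response is a continuous function of $\bA\in\mathcal A$ and of the query.

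\begin{lem}\label{lem:finite}
Consider a deterministic method, a finite Borel measure $P$ on $\mathcal A$, and $\varepsilon>0$. There are a compact set $\mathcal K\subset\mathcal A$ with $P(\mathcal A\setminus\mathcal K)\leq\varepsilon$ and a sequence of finite methods with the following property. On each $\bA\in\mathcal K$, their queries converge to those of the given method, and their answers eventually equal its answer.
\end{lem}
\begin{pf}
By Lusin's theorem, choose $\mathcal K$ such that the queries, responses and answer of the given method are continuous functions on $\mathcal K$. Let $\mathcal K_k$ be a finite $1/k$-net of $\mathcal K$.

The $k$th finite method works as follows. After receiving $j$ responses, it selects $\bB\in\mathcal K_k$ for which the first $j$ responses of the given method are closest to those received. Ties are broken in a fixed order. It then takes the action, query or answer, that the given method takes next on $\bB$.

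Fix $\bA\in\mathcal K$. Suppose that the first $j$ received responses converge, as $k\to\infty$, to those of the given method on $\bA$. For $j=0$ there is nothing to assume. The nets contain matrices converging to $\bA$, so the minimal distance tends to zero. Every limit point of the selected matrices therefore has the same first $j$ responses as $\bA$, and hence the same next action. By compactness and continuity, the next action converges to the one on $\bA$. If it is a query, its response converges too. Induction on $j$ finishes the proof.
\end{pf}

\subsection{Hidden Points}
From here on we name each eigenvalue and each shift by its image under the M\"obius map
\[
\lambda\ \longmapsto\ x=\frac{\kappa+1}2\cdot\frac{\lambda-1/\kappa}{1-\lambda}.
\]
The conclusion of Theorem~\ref{thm:rational} keeps its form in this coordinate. The interval $[1/\kappa,1]$ becomes $[0,\infty]$, and $[-1,-1/\kappa]$ becomes $[-e^\ell,-1]$, where
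\[
\ell:=\ln\frac{(\kappa+1)^2}{4\kappa}=2\ln\cosh\frac L2,\qquad \max\{L/6,\ L-\ln4\}\leq\ell\leq L .
\]
The bound $\ell\geq L/6$ holds at $\kappa=2$ and extends by convexity. We write the possible negative eigenvalues as $-e^\tau$ with $\tau\in[0,\ell]$.

Fix parameters $V>0$, $M\geq1$ and $R\geq0$, and define
\[
m:=24M(R+1),\qquad \Lambda:=68\exp\big(2V+10Me^{-R/2}\big).
\]

\paragraph{The nodes}
The weight $\omega(\xi):=\exp(-\tfrac12\operatorname{dist}(\xi,[0,\ell]))$ has integral $\ell+4$. Cut $\R$ into
\[
T:=\lceil m(\ell+4)\rceil\leq m(\ell+5)
\]
intervals of equal weight. This common weight lies between $1/(2m)$ and $1/m$. Let $\xi_i$ be the point that halves the weight of the $i$th interval. The \emph{nodes} are $y_i:=e^{\xi_i}$.

For given $\tau$, put $\eta_i:=e^{-|\xi_i-\tau|}$. Since $\omega\leq1$, the points $\xi_i$ are at least $1/(2m)$ apart. Therefore
\begin{equation}\label{eqn:eta}
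\sum_i\eta_i\leq\sum_i\sqrt{\eta_i}\leq2\sum_{k\geq0}e^{-k/(4m)}\leq10m .
\end{equation}

\paragraph{Definition of hidden points}
Take a list of at most $q$ shifts and discard those that are nodes. Call the others $z_1,\dots,z_p$. Let $\sigma_j$ be the point of $[0,\ell]$ nearest to $\ln|z_j|\in[-\infty,\infty]$. For $\tau\in[0,\ell]$, number the shifts so that the distances $d_j:=|\sigma_j-\tau|$ are nondecreasing. We say that $\tau$ is \emph{hidden} from the list if
\begin{equation}\label{eqn:hidden}
\sum_jg(d_j)<V\qquad\text{and}\qquad d_j>\frac jM\quad\text{for all }j .
\end{equation}
The first condition limits the amplification at $-e^\tau$. The second ensures that the shifts are sparser than the nodes at every distance from $\tau$. It allows the density $m$ of the nodes to be far smaller than $q$.

\begin{lem}[Most points are hidden]\label{lem:most}
For any list of at most $q$ shifts, the points of $[0,\ell]$ that are not hidden have measure at most $q\,(\pi^2/V+4/M)$.
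\end{lem}
\begin{pf}
By \eqref{eqn:g} and Markov's inequality, the first condition fails on a set of measure at most $\pi^2q/V$.

An equality $d_j=j/M$ holds for only finitely many $\tau$. If $d_j<j/M$, then $\tau$ is the centre of an open interval of length $2j/M$ that contains at least $j$ of the points $\sigma_1,\dots,\sigma_p$. Any compact set of such $\tau$ is covered by finitely many of these intervals. In a minimal subcover no point lies in three intervals, so its total length is at most $2\cdot 2q/M$.
\end{pf}

\begin{lem}[Extrapolation to a hidden point]\label{lem:extra}
If $\tau$ is hidden, then every $F\in\cR(z_1,\dots,z_p)$ satisfies
\[
|F(-e^\tau)|\leq\Lambda\cdot\max_i\,\eta_i|F(y_i)| .
\]
\end{lem}
\begin{pf}
Put $t:=e^\tau$. We first move all poles to the negative axis and towards $-t$. Let $\sigma_j'$ be the point between $\tau$ and $\sigma_j$ at distance
\[
d_j':=\min\{d_j,\ R+j/M\}
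\]
from $\tau$, and put $s_j':=e^{\sigma_j'}$. Then $s_j'\neq t$, and $s_j'$ lies between $t$ and $|z_j|$. Define
\[
\rho_j(x):=\frac{x-z_j}{x+s_j'}\quad\text{if }s_j'<t,\qquad
\rho_j(x):=\frac{1-x/z_j}{1+x/s_j'}\quad\text{if }s_j'>t,
\]
with $x/\infty:=0$. In both cases the triangle inequality gives $|\rho_j|\leq1$ on $[0,\infty)$ and $|\rho_j(-t)|\geq1$. Consider
\[
\tilde F(x):=\frac{tx}{(x+2t)^2}\cdot F(x)\cdot\prod_j\rho_j(x)^2 .
\]
Its poles are among $-2t,-s_1',\dots,-s_p'$, each listed twice. The first factor equals $-1$ at $x=-t$, and it is at most $\min\{x/t,t/x\}$ for $x>0$. Hence
\begin{equation}\label{eqn:compare}
|F(-t)|\leq|\tilde F(-t)|,\qquad |\tilde F(y_i)|\leq\eta_i|F(y_i)| .
\end{equation}

Next we bound $S:=\sup_{x\geq0}|\tilde F(x)|$ by the values at the nodes. We have $j/M\leq d_j'\leq R+j/M$. So an interval of length one contains $\sigma_j'$ for at most $M(R+1)+1\leq2M(R+1)$ indices $j$. All $\sigma_j'$, and $\tau$, lie in $[0,\ell]$. Summing a geometric series on each side of the point of $[0,\ell]$ nearest to $\xi$, we get
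\[
2\sum_je^{-|\xi-\sigma_j'|/2}+2e^{-|\xi-\tau-\ln2|/2}
\leq\Big(\frac{8M(R+1)}{1-e^{-1/2}}+2\sqrt2\Big)\,\omega(\xi)\leq m\,\omega(\xi).
\]
By \eqref{eqn:bern}, the derivative of $\tilde F(e^\xi)$ is at most $Sm\,\omega(\xi)$ in modulus. Every real $\xi$ is joined to some $\xi_i$ by an interval of weight at most $1/(2m)$. Thus $S\leq\max_i|\tilde F(y_i)|+S/2$, that is,
\begin{equation}\label{eqn:sample}
S\leq2\max_i|\tilde F(y_i)| .
\end{equation}

Finally, by \eqref{eqn:g} and \eqref{eqn:hidden},
\[
\sum_jg(d_j')\leq\sum_jg(d_j)+\sum_{j\geq1}g(R+j/M)\leq V+5Me^{-R/2}.
\]
Also $e^{2g(\ln2)}=(3+2\sqrt2)^2<34$. So \eqref{eqn:walsh} gives $|\tilde F(-t)|\leq\Lambda S/2$. Together with \eqref{eqn:compare} and \eqref{eqn:sample}, this proves the claim.
\end{pf}

\subsection{Construction of the Hard Matrices}
Choose positive integers $\nu_1,\dots,\nu_T$ with
\begin{equation}\label{eqn:room}
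3(\nu_1+\dots+\nu_T)\leq N .
\end{equation}
For $i=2,\dots,T$, draw $h_i$ independently and uniformly from $\{1,\dots,\nu_i\}$, and give the node $y_i$ the multiplicity $2h_i+1$. Fill the remaining dimensions with $y_1$. By \eqref{eqn:room}, every node occurs at least three times. Rotate by a Haar matrix, and call the resulting distribution $P_0$. It is supported on positive definite inputs.

Fix $\tau\in[0,\ell]$. For $i=1,\dots,T$, define $P_i$ in the same way, but with two copies of $y_i$ replaced by $-e^\tau$. These distributions are supported on indefinite inputs, and every node is still an eigenvalue.

The distributions $P_1,\dots,P_T$ are close to each other. For $i\geq2$, the distribution $P_i$ is what $P_1$ becomes when $h_i$ is drawn from $\{0,\dots,\nu_i-1\}$ instead of $\{1,\dots,\nu_i\}$. Hence
\begin{equation}\label{eqn:close}
P_i-P_1=\frac{P_i'-P_i''}{\nu_i},
\end{equation}
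where $P_i'$ and $P_i''$ are the versions of $P_1$ with $h_i=0$ and with $h_i=\nu_i$. They too are supported on indefinite inputs. Theorem~\ref{thm:rational} now lets us extrapolate from $P_1,\dots,P_T$ to $P_0$.

\begin{prop}\label{prop:key}
Run a method with error at most $\delta$ on an input drawn from $P_0$. For each $\tau\in[0,\ell]$,
\[
\Pr\big[\text{the answer is yes, and $\tau$ is hidden from the shifts used}\big]
\leq\delta\Big(1+2\Lambda\sum_i\frac{\eta_i}{\nu_i}\Big).
\]
\end{prop}
\begin{pf}
We show that every deterministic method satisfies
\begin{equation}\label{eqn:linear}
P_0(\text{yes, $\tau$ hidden})\leq P_1(\text{yes})+\Lambda\sum_{i\geq2}\frac{\eta_i}{\nu_i}\big(P_i'(\text{yes})+P_i''(\text{yes})\big).
\end{equation}
The claim follows by averaging over the seed, because each probability on the right then is at most $\delta$.

Let the method first be finite. Fix a list of queries from which $\tau$ is hidden, and let $E$ be the event that the method asks this list and answers ``yes''. A shift at a node returns ``singular'' under each of $P_0,\dots,P_T$. So $E$ is a Borel condition on the responses to the other queries. Their shifts $z_1,\dots,z_p$ differ from $-e^\tau$ by \eqref{eqn:hidden}.

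Condition on $h_2,\dots,h_T$. Let $D$ be the spectrum under $P_0$ together with two copies of $-e^\tau$. Deleting these two copies gives the matrix of $P_0$. Deleting two copies of $y_i$ gives the matrix of $P_i$. Apply Theorem~\ref{thm:rational} and average over $h_2,\dots,h_T$. This yields $F\in\cR(z_1,\dots,z_p)$ with
\[
F(-e^\tau)=P_0(E),\qquad F(y_i)=P_i(E)\quad(i=1,\dots,T).
\]
The space contains the constants. So Lemma~\ref{lem:extra} applies to $F-P_1(E)$, and \eqref{eqn:close} gives
\[
P_0(E)\leq P_1(E)+\Lambda\sum_{i\geq2}\frac{\eta_i}{\nu_i}\big(P_i'(E)+P_i''(E)\big).
\]
The events $E$ of different lists are disjoint. Summation proves \eqref{eqn:linear} for finite methods.

For a general method, apply Lemma~\ref{lem:finite} to the sum of all measures in \eqref{eqn:linear}. Being hidden is an open condition on the shifts, since the inequalities \eqref{eqn:hidden} are strict and the nodes are isolated. So a matrix in $\mathcal K$ that belongs to the left-hand event for the given method eventually belongs to it for the finite methods. Pass to the limit, by Fatou's lemma on the left and by dominated convergence on $\mathcal K$ on the right. Then let $\varepsilon\to0$.
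\end{pf}

\subsection{Entire Bound}
Consider a method with $q$ queries and error at most $\delta$. Put
\[
n:=\frac N{\ell+5},
\]
and suppose $n\geq6m$, so that $T\leq N/6$. Choose all $\nu_i$ equal to $\lfloor N/(3T)\rfloor\geq n/(6m)$. By \eqref{eqn:eta} we have $\sum_i\eta_i/\nu_i\leq60m^2/n$.

The distribution $P_0$ does not depend on $\tau$, and under it the answer is ``yes'' with probability at least $1-\delta$. Average Proposition~\ref{prop:key} over $\tau\in[0,\ell]$, and apply Lemma~\ref{lem:most} to each run. We obtain
\begin{equation}\label{eqn:master}
(1-\delta)\Big(1-\frac q\ell\Big(\frac{\pi^2}V+\frac4M\Big)\Big)\ \leq\ \delta\Big(1+\frac{120\,\Lambda m^2}{n}\Big).
\end{equation}
It remains to choose $V$, $M$ and $R$.

\paragraph{The leading constant}
In part (b) we have $\ell\sim L$ and $n\sim N/L\to\infty$. Take
\[
M:=(\ln n)^2,\qquad R:=2\ln M,\qquad V:=\tfrac12\ln n-3\ln\ln n .
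\]
Then $m=\cO((\ln n)^2\ln\ln n)$ and $\Lambda=68e^{10}\,n/(\ln n)^6$. So eventually $n\geq6m$, and $\Lambda m^2/n\to0$. Also $4/M=o(1/V)$. Now \eqref{eqn:master} gives
\[
q\geq\Big(1-\frac{\delta}{1-\delta}-o(1)\Big)\frac{\ell V}{\pi^2}
=(1-o(1))\cdot\frac{1-2\delta}{1-\delta}\cdot\frac{L\ln(N/L)}{2\pi^2}.
\]
This completes the proof of (b).

\paragraph{All values of the parameters}
For part (a), let $n_0$ be a sufficiently large absolute constant. Suppose first that $n\geq n_0$. Take
\[
R:=0,\qquad V:=M:=\min\Big\{\frac n{144},\ \frac1{28}\ln\frac n\delta\Big\}\geq1 .
\]
Then $m=24M\leq n/6$ and $\Lambda=68e^{12M}$. Hence $\Lambda m^2=\cO(e^{14M})=\cO(\sqrt{n/\delta})$. The right side of \eqref{eqn:master} is $\delta+\cO(\sqrt{\delta/n})\leq1/2$. Since $1-\delta\geq2/3$ and $\pi^2+4<14$, we get
\begin{equation}\label{eqn:order}
q\geq M\ell/56 .
\end{equation}
As $\kappa\geq2$, we have $\ell=\Theta(L)$ and $n=\Theta(N/L)$. So \eqref{eqn:order} is the bound claimed in (a).

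Now suppose $n<n_0$. We show $q=\Omega(N)$. If $N<6n_0$, this holds because at least one query is necessary. Otherwise decrease $\kappa$ until $\ell=N/n_0-5\geq1$. The method remains correct on this smaller class of inputs, for which $n=n_0$. Then \eqref{eqn:order} gives $q\geq\ell/56\geq N/(336\,n_0)$. This completes the proof of (a).

\paragraph{One round}
For $n<n_0$ we have just shown $q=\Omega(N)$. For $n\geq n_0$ take
\[
R:=0,\qquad V:=M:=\min\Big\{\frac n{144},\ \frac1{28}\ln\frac N\delta\Big\}.
\]
The shifts of a one-round method depend only on the seed. By Lemma~\ref{lem:most}, some fixed $\tau$ is hidden with probability at least $1-14q/(M\ell)$, whatever the input. We may therefore concentrate the spectrum near this $\tau$, by choosing
\[
\nu_i:=\big\lceil N\sqrt{\eta_i}/(60m)\big\rceil .
\]
By \eqref{eqn:eta}, we have $\sum_i\nu_i\leq T+N/6\leq N/3$ and $\sum_i\eta_i/\nu_i\leq600m^2/N$. Proposition~\ref{prop:key} gives
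\[
1-\delta-\frac{14q}{M\ell}\leq\delta+\cO\big(\sqrt{\delta/N}\big)\leq\frac12 .
\]
Hence $q\geq M\ell/84$. This proves (c), and with it Theorem~\ref{thm:main}.\qed

\paragraph{Complex shifts}
A non-real shift $z$ returns two real vectors. If it is charged as two queries, all lower bounds remain valid. In Theorem~\ref{thm:rational} such a query adds to $\bS(x)$ a term $\bC/(x-z)+\overline{\bC}/(x-\bar z)$, where $\bC$ has rank at most two. So we enter both $z$ and $\bar z$ in the list of shifts. In Lemma~\ref{lem:extra}, the estimates for $\rho_j$ use only $|z_j|$. The numerators for $z$ and $\bar z$ may be normalized differently, but $\tilde F$ is still real up to a constant factor of modulus one. In Lemma~\ref{lem:finite} we treat the non-real shifts as a separate component of the space of shifts.

\section{Conclusions}\label{sec:concl}
We determined the number of shifted solves that decide positive definiteness, for every dimension, condition number and error probability. In the regime of Theorem~\ref{thm:main}(b), and for small fixed $\delta$, each factor $e$ in the condition number costs about $\ln(N/L)/(2\pi^2)$ solves. No adaptive choice of shifts avoids this cost. Without a bound on the condition number, a constant multiple of $N$ solves is necessary.

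The same lower bound applies to computing the smallest eigenvalue of a matrix with $\|\bA\|\leq1$ to an absolute error below $1/\kappa$. In large dimension, the cubic convergence of Rayleigh quotient iteration therefore cannot be turned into a global guarantee for that eigenvalue. These statements concern access through products and solves. They do not restrict methods that read the entries of $\bA$, such as the Cholesky decomposition.

The upper bound is explicit. For $N=10^{10}$, $\kappa=10^{16}$ and $\delta=10^{-6}$, formula \eqref{eqn:cost} with $J=1$ gives at most $110$ solves, and they can run in parallel. The cost estimate in \cite{Neu} gives about $8500$ for these values, although with fewer distinct shifts. In the lower bound we made no attempt to optimize anything but the leading term.

\paragraph{Promising Directions and Open Questions}
Part (a) of Theorem~\ref{thm:main} gives the trade-off between cost and failure probability that is asked about in \cite{Neu}, up to a constant factor. The leading constant remains open when $\delta$ decreases like a power of $N/L$.

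When each shift requires a factorization, a repeated shift is cheaper than a new one. Proposition~\ref{prop:key} applies to any pattern of shifts, so it may yield the best balance between the two costs. Theorem~\ref{thm:rational} is not tied to definiteness, and may also give lower bounds for other spectral problems in dimensions proportional to the number of queries.

Finally, we analysed Algorithm~\ref{algo:main} in exact arithmetic. Its use with inexact solves needs a separate analysis of the test.

\end{document}
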